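# How Much Volume It Takes to Flatten a Class Probability Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Rosenberg and Sclaroff proposed regularizing an estimator of the class probability $\eta$ by the squared $L^2$ norm of the Riemann curvature of its graph, with the volume of the graph as a cruder substitute. We determine how the two penalties trade off. Let $\eta$ be smooth on $[0,1]^N$, and suppose that its graph has a positive sectional curvature somewhere. Consider $[0,1]$-valued estimators with small $L^2$ error $\epsilon$ and volume at most $A$, where $A$ is at least the volume of the graph of $\eta$. For $N=2$, their least curvature penalty has order $\min\{1,\epsilon^{-5}A^{-3}\}$. The same law holds for $N\ge3$ once $A\ge\epsilon^{-15/8}$. For the $L^1$ norm of the curvature, the order is $\min\{1,\epsilon^{-2}A^{-1}\}$ for every $N\ge2$. As a consequence, adding the squared curvature penalty to a volume penalty of small weight $\kappa$ forces oscillation: even with exact data, every near-minimizer has volume of order $\kappa^{-7/13}$.

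**Keywords:** class probability estimation, geometric regularization, Riemann curvature, developable surfaces, scaling laws

## 1. Introduction

Let $\mathcal X=[0,1]^N$ with $N\ge2$, and let $\eta(x)=P(y=1\mid x)$ be smooth. A plug-in classifier thresholds an estimator $f\in\mathcal M=C^\infty(\mathcal X,[0,1])$ of $\eta$. Bai, Rosenberg and Sclaroff (2015) choose $f$ by minimizing its squared $L^2$ distance to a nearest neighbor estimate, plus a penalty on its graph $\mathrm{gr}(f)\subset\mathbb R^{N+1}$. With $\mathcal R_f$ the Riemann tensor of the graph, write
$$\mathcal P_p(f)=\int_{\mathrm{gr}(f)}|\mathcal R_f|^p\,d\mathrm{vol},\qquad V(f)=\int_{\mathrm{gr}(f)}d\mathrm{vol}.$$
Their preferred penalty is $\mathcal P_2$, on the grounds that an oscillating estimator should have a strongly curved graph. They implement $V$ for numerical reasons, and propose passing to $\mathcal P_2$ as future work.

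To see what that change can achieve, we ask how small the curvature of an accurate estimator can be when its volume is limited:
$$\mathcal E_p(\epsilon,A)=\inf\{\mathcal P_p(f): f\in\mathcal M,\ \|f-\eta\|\le\epsilon,\ V(f)\le A\}.$$
Here $\|\cdot\|$ is the norm of $L^2(\mathcal X,dx)$. A lower bound needs a hypothesis, since $\eta$ itself could have a flat graph. We use the following one.

**(H)** At some interior point, $D^2\eta$ is definite on some two-dimensional subspace.

Equivalently, $\mathrm{gr}(\eta)$ has a positive sectional curvature somewhere. One nondegenerate interior maximum is enough. Under (H), for small $\epsilon$ and $A\ge V(\eta)$, our contributions are:

1. We prove $\mathcal E_2\asymp\min\{1,\epsilon^{-5}A^{-3}\}$ for $N=2$, and for $N\ge3$ when $A\ge\epsilon^{-15/8}$.
2. We prove $\mathcal E_1\asymp\min\{1,\epsilon^{-2}A^{-1}\}$ for all $N\ge2$.
3. We show that, with accurate data and small $\kappa$, near-minimizers for the penalty $\mathcal P_2+\kappa V$ have squared error $\asymp\kappa^{6/13}$ and volume $\asymp\kappa^{-7/13}$. For $\kappa V$ alone, they have squared error $O(\kappa)$ and bounded volume.

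The upper bounds come from an explicit pleated graph (§3). Most of the work is in the lower bounds (§4). Notation and the proofs of three planar lemmas are in the appendices.

## 2. Related Work

Bai, Rosenberg, Wu and Sclaroff (2016) develop the volume penalty further, and still describe the curvature penalty as the ideal choice. In geometry processing, total absolute Gauss curvature was proposed as a regularizer by Elsey and Esedoḡlu (2009). The closest model to ours is that of Liu, Tai and Glowinski (2021), which combines $\mathcal P_1$, total variation and an $L^2$ data term. These works focus on modeling and algorithms.

Our lower bound is a quantitative form of the theorem that flat surfaces are ruled (Hartman and Nirenberg, 1959; Pakzad, 2004). If $f$ is *uniformly* close to a strictly concave function, Alexandrov's estimate already bounds its curvature below by a constant. Fu (2009) passes from $L^1$ closeness to pointwise control, but assumes integral bounds on all Hessian minors, including the entries. Here the entries are uncontrolled, and thin tall walls defeat the pointwise argument. We know of no earlier lower bound in terms of $L^2$ error and volume.

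In the opposite direction, Lewicka and Pakzad (2015) and Liu, Malý and Pakzad (2017) approximate general functions by nonsmooth ones whose Hessian determinant vanishes in a weak or almost everywhere sense. Grunau and Gulyak (2026) observe that steepening a one-dimensional graph can lower its bending energy at the cost of total variation.

Our main tool is the classical relation between Gauss curvature and the turning of apparent contours (Langevin and Shifrin, 1982; Koenderink, 1984). We also use the point configuration of Erdős and Szekeres (1935).

## 3. The Pleated Estimator

**Theorem 1.** *Let $\eta\in\mathcal M$, $p\in\{1,2\}$, $0<\epsilon\le1$ and $A\ge V(\eta)$. Then*
$$\mathcal E_p(\epsilon,A)\le C\min\{1,\epsilon^{1-3p}A^{1-2p}\},$$
*where $C$ depends only on $\eta$ and $N$.*

The graph will consist of $n$ nearly vertical sheets, joined by flat folds at heights $0$ and $1$. Each sheet makes almost all of its horizontal progress at heights close to $\eta$.

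**Proof.** The choice $f=\eta$ gives the bound $C$, which also settles the case $A\le C/\epsilon$. After adjusting constants, it suffices to construct, for $\epsilon\le1/8$ and each integer $n\ge1/\epsilon$, an $f\in\mathcal M$ with
$$\|f-\eta\|\le C\epsilon,\qquad V(f)\le Cn,\qquad \mathcal P_p(f)\le C\epsilon^{1-3p}n^{1-2p}.$$

Write $x=(s,u)\in[0,1]\times[0,1]^{N-1}$ and $g_j(u)=2\epsilon+(1-4\epsilon)\eta(j/n,u)$. Let $\Theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For $t\in[j,j+1]$ and $0\le j<n$, set
$$z(t)=\sin^2\frac{\pi t}{2},\qquad s(t,u)=\frac1n\Big[j+\epsilon^2(t-j)+(1-\epsilon^2)\,\Theta\Big((-1)^j\frac{z(t)-g_j(u)}{\epsilon}\Big)\Big].$$
Adjacent formulas agree near integer $t$, and $\partial_ts\ge\epsilon^2/n$. Hence $f(s(t,u),u)=z(t)$ defines an element of $\mathcal M$.

Call $\{|z-g_j|\le\epsilon\}$ the band of sheet $j$. On the bands, $|f-\eta|\le C\epsilon$. Off the bands, $\partial_ts=\epsilon^2/n$, so that part of $\mathcal X$ has measure at most $\epsilon^2$. This proves the error bound.

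Each sheet is a graph $s=H(u,z)$ over $0<z<1$, with $\int|\nabla H|\le C/n$. Thus $V(f)\le Cn$. Off its band, $H$ depends only on $z$, and the sheet is flat. On the band, $|\nabla H|\le C$ and
$$D^2H=\frac{(1-\epsilon^2)\Theta''}{n\epsilon^2}\,v\otimes v+O\Big(\frac1{n\epsilon}\Big),\qquad v=(-\nabla g_j,1).$$
Here we used $|d^2t/dz^2|\le C\epsilon^{-3/2}$ for $\epsilon\le z\le1-\epsilon$. The leading term has rank one, so the $2\times2$ minors of $D^2H$ are $O(n^{-2}\epsilon^{-3})$. By the Gauss equation, so is $|\mathcal R_f|$. The bands have total volume $O(n\epsilon)$, and the curvature bound follows. ∎

## 4. Lower Bound Analysis

**Theorem 2.** *Assume (H). There are $c,\epsilon_0>0$, depending only on $\eta$ and $N$, such that every $f\in\mathcal M$ with $\|f-\eta\|\le\epsilon\le\epsilon_0$ and $V(f)\le A$ satisfies*
$$\mathcal P_1(f)\ge c\min\{1,\epsilon^{-2}A^{-1}\},\qquad 
\mathcal P_2(f)\ge c\begin{cases}\min\{1,\epsilon^{-5}A^{-3}\},&N=2,\\ \min\{A^{-1/3},\epsilon^{-5}A^{-3}\},&N\ge3.\end{cases}$$

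We first work on $Q=[-1,1]^2$, with coordinates $(x,y)$. Suppose that $f\in C^\infty(Q)$ and $g\in C^2(2Q)$ satisfy
$$|f|,|g|,|\nabla g|\le C_0,\qquad C_0^{-1}\le-D^2g\le C_0,\qquad \int_Q|f-g|\le\epsilon,\qquad\int_Q|\nabla f|\le A.\tag{1}$$
Put $S=\sqrt{1+|\nabla f|^2}$, so that $d\mathrm{vol}=S\,dx\,dy$ and the Gauss curvature is $K=S^{-4}\det D^2f$. Define
$$W(M)=\int_{\{S\le M\}}|K|S\,d\mathrm{vol},\qquad \Phi=\int\min\{|K|,K^2\}\,d\mathrm{vol},$$
$$T=\int\Big(\frac1{1+f_x^2}+\frac1{1+f_y^2}\Big)|K|S\,d\mathrm{vol}.$$
Fix $\rho=10^{-3}$. Appendix B proves the following statements, with constants depending only on $C_0$.

**Step 1.** If $\epsilon+T\le c$, then $W(C\epsilon A)\ge c/\epsilon$.

**Step 2.** If $\Phi\le c$, then, after possibly exchanging $x$ and $y$, there is a square of side $2\rho$ over which the part of the graph with $|f_x|\le\rho|f_y|/8$ has area at most $C$.

**Step 3.** If $\epsilon+\Phi\le c$, then $W(C\epsilon A)\ge c/\epsilon$.

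Step 1 shows that a nearly flat estimator must contain pleats like those of §3. Its hypothesis depends on the coordinates. Steps 2 and 3 find coordinates in which it holds.

**Proof of Theorem 2.** Replacing $(f,\eta)$ by $(1-f,1-\eta)$ if necessary, assume that $D^2\eta(x_0)$ is negative definite on a plane $\Sigma_0$. Choose uniformly at random a plane $\Sigma$ near $\Sigma_0$ and a point of $x_0+\Sigma^\perp$ near $x_0$. Restrict $f$ and $\eta$ to a square of fixed small size, centered at that point and parallel to $\Sigma$.

After a fixed dilation of $\mathbb R^3$, the restrictions satisfy the pointwise bounds in (1), and the two integrals in (1) have means at most $C\epsilon$ and $CA$. To bound other means, we may let $\Sigma$ range over all planes and integrate over all of $\mathcal X$, at the cost of a constant.

Let $S_\Sigma$ and $K_\Sigma$ refer to the restriction, let $S$ refer to $f$ itself, and put $t=S_\Sigma/S$. The Gauss equation gives $|\det(D^2f|_\Sigma)|\le|\mathcal R_f|S^2S_\Sigma^2$, that is,
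$$|K_\Sigma|\le|\mathcal R_f|\,t^{-2}.$$
Also $S_\Sigma\,dx=t\,d\mathrm{vol}$. Since $t$ is at least the length of the projection of $\nabla f/|\nabla f|$ onto $\Sigma$, we have $\Pr(t\le s)\le Cs^2$. Therefore
$$\mathbb E\,W(M)\le C\int|\mathcal R_f|\min\{S,M^2/S\}\,d\mathrm{vol}\le C\min\{M\mathcal P_1,\ M^{3/2}\mathcal P_2^{1/2}\}.\tag{2}$$
The last bound uses Cauchy–Schwarz and $S\min\{S,M^2/S\}^2\le M^3$.

Similarly, splitting the expectation at $t=|\mathcal R_f|^{1/2}$ and using Hölder's inequality,
$$\mathbb E\,\Phi\le C\int\mathbb E\min\Big\{\frac{|\mathcal R_f|}{t},\frac{|\mathcal R_f|^2}{t^3}\Big\}d\mathrm{vol}\le C\int\min\{|\mathcal R_f|,|\mathcal R_f|^{3/2}\}\,d\mathrm{vol}\le C\min\{\mathcal P_1,\ \mathcal P_2^{3/4}A^{1/4}\}.$$
For $N=2$ we have $t=1$, and so $\mathbb E\,\Phi\le C\mathcal P_2$.

Thus $\mathbb E\,\Phi$ is small if $\mathcal P_1\le c$, or $\mathcal P_2\le cA^{-1/3}$, or $N=2$ and $\mathcal P_2\le c$. In each case, Markov's inequality gives a square on which Step 3 applies and $W(C\epsilon A)$ is at most a constant times its mean. By (2),
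$$c/\epsilon\le\min\{\epsilon A\,\mathcal P_1,\ (\epsilon A)^{3/2}\mathcal P_2^{1/2}\}.$$
This proves the theorem. ∎

## 5. Consequences for Regularization

Let $\hat\eta\in L^2(\mathcal X)$ be a preliminary estimate, such as the nearest neighbor average used by Bai et al. For $0<\lambda,\kappa\le1$, consider
$$\mathcal F(f)=\|f-\hat\eta\|^2+\lambda\mathcal P_2(f)+\kappa V(f).$$
Call $f\in\mathcal M$ a *near-minimizer* if $\mathcal F(f)\le2\inf_{\mathcal M}\mathcal F$.

**Corollary 3.** *Assume (H), and put $\tau=(\lambda\kappa^3)^{2/13}$. Suppose that $\|\hat\eta-\eta\|^2\le\tau$. Suppose also that $\kappa\le c\lambda^{11/6}$ if $N=2$, or $\kappa\le c\lambda^{31/11}$ if $N\ge3$. Then every near-minimizer satisfies*
$$\|f-\eta\|^2\asymp\tau,\qquad V(f)\asymp\tau/\kappa.$$

**Proof.** Theorem 1 with $\epsilon=\sqrt\tau$ and $A=V(\eta)\tau/\kappa$ gives $\inf\mathcal F\le C\tau$. Now let $\epsilon$ and $A$ be the error and volume of a near-minimizer. Then $\epsilon^2$, $\kappa A$ and $\lambda\mathcal P_2(f)$ are at most $C\tau$.

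The condition on $\kappa$ rules out the first term of the minimum in Theorem 2, because
$$\tau/\lambda=(\kappa^6/\lambda^{11})^{1/13},\qquad(\tau/\lambda)^3(\tau/\kappa)=(\kappa^{11}/\lambda^{31})^{1/13}.$$
So $\lambda\epsilon^{-5}A^{-3}\le C\tau$. But $(\epsilon^2)^5(\kappa A)^6(\lambda\epsilon^{-5}A^{-3})^2=\tau^{13}$. Hence each of these three quantities is also at least $c\tau$. ∎

For comparison, suppose that $\|\hat\eta-\eta\|^2\le\kappa$. With $\lambda=0$, testing with $f=\eta$ shows that near-minimizers have squared error $O(\kappa)$ and volume $O(1)$. With $\lambda=1$ and the same data, these become $\asymp\kappa^{6/13}$ and $\asymp\kappa^{-7/13}$. In this regime the curvature term creates the oscillation it was meant to prevent.

## 6. Discussion

For a planar target satisfying (H), a volume of order $\epsilon^{-5/3}$ is the threshold beyond which an $\epsilon$-accurate estimator can evade the curvature penalty. For $N\ge3$, we have not matched the bounds on $\mathcal E_2$ when $A<\epsilon^{-15/8}$. The loss comes from slices nearly tangent to steep sheets, and we expect the upper bound to be the correct order.

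Our results concern $L^2$ estimation of $\eta$ by global near-minimizers. They do not give a lower bound on classification risk, or describe the local minima that a gradient flow may reach.

## Appendix A. Notation

- $c,C$ are positive constants that may change between occurrences. They depend on $\eta$ and $N$ in the theorems, and only on $C_0$ in Appendix B. We write $a\asymp b$ for $cb\le a\le Cb$.
- A *contour* is a smooth compact arc or loop $\gamma$ on which $f_x$ equals a constant $\mu$, its *level*. Contours of $f_y$ are defined symmetrically.
- For a contour, $\phi=f-\mu x-l(y)$ and $q=\phi_y$, where $l$ is affine and is zero unless stated otherwise. Along $\gamma$ we have $d\phi=q\,dy$.
- The *turning* of $\gamma$ is $\omega(\gamma)=\int_\gamma|d\theta|$, where $\theta=\arctan q$.
- In a horizontal strip, an arc *crosses* if it joins the bottom to the top. It is a *finger* if both ends lie on the bottom, or both on the top. A loop or finger cuts off a closed disc, its *pocket*.

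We use the coarea formula in the form
$$\int d\mu\int_{\{f_x=\mu\}}\psi\,|df_y|=\int\psi\,|\det D^2f|\,dx\,dy.\tag{3}$$
Levels and cutting lines are chosen generically, using Sard's theorem. Each level set in a strip then consists of finitely many smooth loops and arcs, transverse to the boundary.

## Appendix B. Proofs of the Steps for Theorem 2

### B.1. Two tools

**Lemma 4.** *Let $\gamma$ be a contour on which $|y|,|\phi|\le C$, and write $\omega=\omega(\gamma)$.*

*(a) Between any two points of $\gamma$, $|\Delta\phi\cos\theta-\Delta y\sin\theta|\le C\omega$, with $\theta$ evaluated at either point.*

*(b) If $y$ has equal values at the ends, then $|\int_\gamma\phi\,dy|\le C\omega$. If $\phi$ has equal values at the ends, then $|\int_\gamma y\,d\phi|\le C\omega$. Both statements include loops. In all cases $|\int_\gamma y\,d\phi|\le C(1+\omega)$.*

*(c) Suppose that $\gamma$ is a loop, finger or crossing arc of a strip $\{y\in I\}$ with $|I|\le r$. Let $\Psi(y,t)$ be smooth, with $|\Psi|\le1$ and $\Psi=0$ for $|t|\ge\zeta$, where $\zeta\le1$. Put $\Xi(y,t)=\int_{-\infty}^t\Psi(y,t')\,dt'$. Then, up to an error of at most*
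$$\int_\gamma\min\{r^2,C\zeta/q^2\}\,|dq|,$$
*the integral $\int_\gamma\Xi(y,\phi)\,dy$ is $0$ for a loop or finger, and is $\int_I\Xi(y,l_\gamma(y))\,dy$ for an upward crossing arc. Here $l_\gamma$ is affine and independent of $\Psi$.*

**Proof.** For (a) and (b), measure $y$ and $\phi$ from their initial values. Put $u=y\cos\theta+\phi\sin\theta$ and $v=\phi\cos\theta-y\sin\theta$. From $d\phi=q\,dy$ we get
$$dv=-u\,d\theta,\qquad\phi\,dy-y\,d\phi=d(uv)+(u^2-v^2)\,d\theta.$$
The first identity, applied to subarcs in either direction, gives (a). The second gives $|\int\phi\,dy-y\,d\phi|\le C\omega$. Since $\int\phi\,dy+y\,d\phi=\Delta y\,\Delta\phi$, (b) follows.

For (c), let $y_0$ be the initial value of $y$, and integrate $\Xi$ along the tangent line:
$$\Gamma=\int_{y_0}^y\Xi\big(s,\phi+q(s-y)\big)\,ds.$$
Along $\gamma$,
$$d\Gamma=\Xi(y,\phi)\,dy+\Big[\int_{y_0}^y\Psi\big(s,\phi+q(s-y)\big)(s-y)\,ds\Big]dq.$$
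The bracket has modulus at most $r^2$. Its integrand is supported in an interval of length $2\zeta/|q|$ on which $|s-y|\le C/|q|$, so the modulus is also at most $C\zeta/q^2$. Finally, $\Gamma$ vanishes when $y=y_0$. At the top of a crossing arc it has the stated form, with $l_\gamma$ the tangent line there. ∎

Consider the 25 points $P=(5a+b,\,5b-a)/100$, with $a,b\in\{0,\dots,4\}$. Let $Q_P$ be the square of side $2\rho$ centered at $P$. Let $H_P$ and $H'_P$ be the horizontal and vertical strips in $Q$ of width $6\rho$ centered at $P$.

**Lemma 5.** *Let $E,E'\subset Q$ be disjoint. For some $P$, either no path in $E\cap H_P$ joins $Q_P$ to $\{|x|=1\}$, or no path in $E'\cap H'_P$ joins $Q_P$ to $\{|y|=1\}$.*

**Proof.** Otherwise every $P$ has both paths. Seven points have the same pair of headings, which after reflections we take to be right and up. Distinct points differ by at least $10\rho$ in each coordinate, and a monotone sequence of them has at most five terms. So among the seven there are $P,P'$ with $P'$ below and to the right of $P$. The horizontal path of $P$ and the vertical path of $P'$ cross the square $H_P\cap H'_{P'}$ between different pairs of opposite sides. They must meet, a contradiction. ∎

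### B.2. Step 1

**Lemma 6 (Step 1).** *Under (1), if $\epsilon+T\le c$, then $W(C\epsilon A)\ge c/\epsilon$.*

**Proof.** We use a small mesh $h$, chosen after the other constants. The constants $c,C$ within the proof do not depend on $h$. We write $o(1)$ for quantities that tend to zero with $\epsilon+T$ when $h$ is fixed.

**(i) Choosing levels.** Place intervals of length $h$, separated by gaps $h$, across $[-C_0-2,C_0+2]$. Add two more at $\pm L$, where $L$ is a large constant fixed in (ii). In each interval choose, independently and uniformly, one level for $f_x$ and one for $f_y$. Call the levels near $\pm L$ *guard* levels, and the others *fine* levels.

The set $\nabla f(Q)\cap[-2L,2L]^2$ has area at most $CT$. By this and (3), we can choose the levels so that:

- the level sets of $f_x$ are disjoint from those of $f_y$;
- the total turning of all their contours is $o(1)$.

Apply Lemma 5 to the two families of fine level sets. After possibly exchanging $x$ and $y$, we obtain $Q_P$, with $y$-range $J$, such that no fine $f_x$-contour in the strip $[-1,1]\times J$ joins $Q_P$ to $\{|x|=1\}$. We work in this strip. In (i)–(iii), "crossing arc" means a crossing fine $f_x$-contour.

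For each fine level $\mu$ of $f_x$, let $D_\mu$ be the union of its pockets, and put $\delta=\sum_\mu|f_x-\mu|1_{D_\mu}$. Apply Green's formula to each component of $D_\mu\setminus\{f_x=\mu\}$. Lemma 4(b) gives
$$\int\delta=o(1).$$
Removing pockets does not disconnect the region between two crossing arcs, and $f_x-\mu$ has one sign just outside a given pocket. Hence:

**(∗)** *In an open region between crossing arcs, or on a horizontal segment in $Q_P$, that meets no crossing arc of level $\mu$, the function $f_x-\mu$ has a single sign off $D_\mu$.*

For all $y\in J$ outside a set of measure $o(1)$, we have $\int(\delta+|f-g|)\,dx=o(1)$. Call these heights *typical*.

**(∗∗)** *At a typical height, a horizontal segment on which the conclusion of (∗) holds for all but at most one fine level has length at most $Ch$.*

Indeed, on such a segment $f_x$ is within $\delta$ of a fixed interval. This interval either has length at most $5h$ or lies outside $[-C_0-1,C_0+1]$. Since $g_{xx}\le-1/C_0$, a segment longer than $Ch$ has a subsegment of length $h$ on which $\pm(f-g)_x\ge h-\delta$. This forces $\int|f-g|\,dx\ge ch^3-o(1)$, a contradiction.

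**(ii) Straight creases.** On a crossing arc $\gamma$, the function $\phi$ is bounded and $\Delta y=2\rho$ between the ends. Lemma 4(a) therefore gives $|f_y|\le C$ on $\gamma$, and
$$|f-\ell_\gamma|\le C\omega(\gamma)\quad\text{on }\gamma,\tag{4}$$
where $\ell_\gamma$ is the tangent plane at one of its points. Choose $L$ larger than this bound on $f_y$. Choose it also so large that no guard contour of $f_y$ with $|f_x|\le C_0+2$ can cross the strip. This is possible by Lemma 4(a), since $f$ would change along it by at least $2\rho L-2(C_0+2)-o(1)$.

Order the crossing arcs from left to right. A *crease* is a consecutive pair $(\alpha_j,\beta_j)$ with different levels $\mu,\mu'$, and its *cell* is the closed region between them. Number the creases $j=1,\dots,m$. Define the affine function $X_j$ by
$$\ell_{\beta_j}-\ell_{\alpha_j}=(\mu'-\mu)(x-X_j(y)).$$
Let $\omega_j$ be the total turning of the chosen contours in the cell, and put $e_j=C\omega_j/h$. Then $\sum e_j=o(1)$. We claim that
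$$x\le X_j(y)+e_j\ \text{ on }\alpha_j,\qquad x\ge X_j(y)-e_j\ \text{ on }\beta_j.\tag{5}$$

Inside the cell, consider the contours of $f_x$ at levels $\mu,\mu'$ and the guard contours of $f_y$. They are disjoint, and none crosses. For a guard contour this holds because either $f_x$ stays between $\mu$ and $\mu'$ on it, or it lies in a pocket by (∗).

The rest of the cell, after removing the pockets of all these contours, is connected. On it, $f_x$ lies between $\mu$ and $\mu'$, and $|f_y|\le2L$. The same bounds hold on the curves bounding maximal pockets, so (4) holds for these curves too.

Let $[a,b]$ be a horizontal segment in the cell from $\alpha_j$ to $\beta_j$. Walk along it. On reaching a maximal pocket, jump to the last point of the segment in that pocket, and estimate the change in $f$ by (4). Each pocket is used at most once, so
$$f(b,y)-f(a,y)=\mu^*(b-a)+O(\omega_j)$$
for some $\mu^*$ between $\mu$ and $\mu'$. Using (4) at both ends gives
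$$b-X_j(y)=\frac{\mu^*-\mu}{\mu'-\mu}(b-a)+O(\omega_j/h).$$
Thus $a-e_j\le X_j(y)\le b+e_j$. We may take $b$ to be the leftmost point of $\beta_j$ at height $y$, or $a$ the rightmost point of $\alpha_j$. This proves (5). It also shows that $|X_j|\le1+o(1)$ on $J$, and so $|X_j'|\le C$.

At a typical height, apply (∗∗) to the part of $Q_P$ left of the leftmost point of $\beta_1$, and to the part right of the rightmost point of $\alpha_m$. (If there were no crease, it would apply across all of $Q_P$, which is impossible for small $h$.) With (5), this gives $X_m-X_1\ge\rho$ at typical heights, and hence at the midpoint of $J$. Let $w_j$ be the value of $X_{j+1}-X_j$ at that midpoint. Then $\sum_j w_j\ge\rho$.

**(iii) Good sheets.** Let $Z_j$ be the closed region between $\beta_j$ and $\alpha_{j+1}$, and let $Z_j^+$ be its union with the two adjacent cells. The $Z_j$ are disjoint, and almost every point lies in at most two of the $Z_j^+$. Call $j$ *good* if $w=w_j>0$ and
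$$e_j+e_{j+1}\le\frac w{10},\qquad\int_{Z_j^+}\Big(1+\delta+\frac{|f-g|}\epsilon+\frac{|f_x|}A\Big)\le Cw.\tag{6}$$
For large $C$, the positive $w_j$ violating (6) sum to at most $\rho/2$. Therefore
$$\sum_{j\text{ good}}w_j\ge\rho/2.\tag{7}$$

Fix a good $j$, and write $X=X_j$ and $\sigma=\epsilon+w$. By (5), the affine function $X_{j+1}-X$ is at least $-w/10$ on $J$. So it is at most $2.1w$ on $J$, and at least $w$ on one half $J'$ of $J$. Using (5) again,
$$|x-X(y)|\le3w\ \text{ on }Z_j,\qquad \big(X(y)+[0.1w,0.9w]\big)\times\{y\}\subset Z_j^+\ \text{ for }y\in J'.\tag{8}$$
The crossing arcs inside $Z_j^+$ all have one level, so (∗∗) gives $w\le Ch$. Thus $\sigma$ is as small as we wish. By (∗), either $f_x\ge-C-\delta$ throughout $Z_j^+$, or $f_x\le C+\delta$ throughout. Reflecting $x$ and relabeling if necessary, assume the former.

Put $G(y)=g(X(y),y)$, so that $c\le-G''\le C$. The heights of the two creases,
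$$z^-(y)=\ell_{\beta_j}(X_j(y),y),\qquad z^+(y)=\ell_{\alpha_{j+1}}(X_{j+1}(y),y),$$
are affine with bounded slopes. The set where $|z^\pm-G|<c_1$ has measure at most $C\sqrt{c_1}$. Fix a small $c_1$. By Markov's inequality, there is $Y\subset J'$ with $|Y|\ge c$ such that, for $y\in Y$:

- $|z^\pm(y)-G(y)|\ge c_1$;
- the integral bound in (6) holds, with a larger $C$, on the slice of $Z_j^+$ at height $y$.

Let $y\in Y$. In the two cells, $|f_x|\le C+\delta$. Moving horizontally to a boundary arc and using (4), we find
$$|f-G|\ge c_1-Cw\ge c_1/2\quad\text{at points of the two cells within }Cw\text{ of }X(y).\tag{9}$$
On the other hand, by (8) and the slice bound, there are $x_1\in X(y)+[0.1w,0.3w]$ and $x_2\in X(y)+[0.7w,0.9w]$ with $|f(x_i,y)-G(y)|\le C\sigma$. Moving from $x_1$ to the boundary of $Z_j^+$ changes $f$ by at least $c_1/4$. The slice bound on $|f_x|$ now gives
$$w\ge c/A.\tag{10}$$

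**(iv) Steep contours must turn.** Put $M=C_1\sigma/w$ with $C_1$ large. For a generic $\mu\in[M,2M]$, set
$$\phi=f-\mu(x-X(y)).$$
Let $n(y,t)$ count the points of $Z_j$ at height $y$ with $\phi=t$ and $f_x<\mu$.

For $y\in Y$ we have $\phi(x_1,y)-\phi(x_2,y)\ge\sigma$. Almost every intermediate value is attained between $x_1$ and $x_2$ at a point with $f_x<\mu$. At that point $|f-G|\le C\sigma$, so the point lies in $Z_j$ by (9). With $B'=\{|t-G(y)|\le C\sigma\}$, we obtain
$$\int_{B'\cap\{y\in Y\}}n\ge c\sigma,\qquad\int n=\int_{Z_j}(\mu-f_x)_+\le C\sigma.\tag{11}$$
So a fixed fraction of the mass of $n$ lies near a curved line. We show that this is impossible if the contours at level $\mu$ turn very little.

Let $r=\Lambda\sqrt\sigma$, with $\Lambda$ a large constant. Divide $J$ into intervals of length between $r/2$ and $r$, and consider one, $I$, that meets $Y$. Subtract a tangent line of $G|_I$ from $G$, $\phi$ and $t$. Then $|G|\le Cr^2$ and $|G'|\le Cr$ on $I$. Choose $\zeta=Cr^2$ so that $|t|\le\zeta/2$ on the part of $B'$ over $I$, and put $B=I\times[-\zeta,\zeta]$.

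If $\Pi$ is the set between the graphs of two affine functions $l_0,l_1$ on $I$, then
$$|\Pi\cap B'|\le C\Lambda^{-1}|\Pi\cap B|.\tag{12}$$
To prove this, sweep $\Pi$ by the lines $l_s=(1-s)l_0+sl_1$, with area element $|l_1-l_0|\,ds\,dy$. Let $I'_s\subset I_s$ be the sets of $y$ where $l_s$ lies in $B'$ and in $B$. If $I'_s$ is nonempty, then $I_s$ is an interval of length at least $c\min\{r,r^2/|l_s'|\}$. Strong concavity of $G$ gives $|I'_s|\le C\sqrt\sigma$. If $|l'_s|\ge Cr$, then also $|I'_s|\le C\sigma/|l'_s|$. In either case $|I'_s|\le C\Lambda^{-1}|I_s|$. The maximum of $|l_1-l_0|$ on $I_s$ is at most four times its mean there, and (12) follows.

By (4), (8) and the choice of $Y$, over $I$ we have $|\phi|\le C$ on $Z_j$, and $|\phi|\ge c_1/2>\zeta$ on its two boundary arcs. On those arcs $f_x<\mu$.

Let $U$ be a component of $\{f_x<\mu\}$ in the interior of $Z_j\cap\{y\in I\}$, and let $n_U$ be its contribution to $n$. For $\Psi$ and $\Xi$ as in Lemma 4(c), Green's formula gives
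$$\int\Psi\,n_U=\int_U\Psi(y,\phi)(\mu-f_x)=-\oint_{\partial U}\Xi(y,\phi)\,dy.$$
The boundary of $U$ consists of horizontal segments, contours of level $\mu$, and subarcs of $\beta_j$ or $\alpha_{j+1}$. On each such subarc, $\Xi(y,\phi)=\Xi(y,\pm\zeta)$ depends on $y$ alone. Since $U$ is connected, either no boundary curve crosses $\{y\in I\}$, or exactly two do, with opposite orientations.

Apply Lemma 4(c) and take the supremum over $\Psi$. We obtain affine functions $l_0,l_1$, possibly equal, with
$$\big\|n_U-(1_{t<l_1(y)}-1_{t<l_0(y)})\big\|_{L^1(B)}\le Cr^2\int_{\partial U\cap\{f_x=\mu\}}\frac{|df_y|}{1+q^2},\qquad q=f_y+\mu X'+O(1).$$
Combine this with (12), and sum over $U$ and $I$. By (11),
$$c\sigma\le\frac{C\sigma}\Lambda+C\Lambda^2\sigma\int_{Z_j\cap\{f_x=\mu\}}\frac{|df_y|}{1+(f_y+\mu X')^2}.$$
Fix $\Lambda$ large, and then $h$ small. The last integral is then at least $c$.

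**(v) Summation.** On $\{f_x=\mu\}$, either $S\le CM$ or $|f_y+\mu X'|\ge cS$. Hence
$$\frac1{1+(f_y+\mu X')^2}\le\frac{CM^2}{S^2}\Big(1_{S\le CM}+\frac1{1+f_x^2}\Big).$$
Integrating over $\mu\in[M,2M]$ and using (3),
$$\int_{Z_j}\Big(1_{S\le CM}+\frac1{1+f_x^2}\Big)|K|S\,d\mathrm{vol}\ge\frac cM.\tag{13}$$
If $w\ge\epsilon$, then $M\le2C_1$, and (13) gives $T\ge c$, a contradiction. So $\sigma\le2\epsilon$. This gives $1/M\ge cw/\epsilon$, and $M\le C\epsilon A$ by (10). Sum (13) over good $j$ and use (7):
$$W(C\epsilon A)+T\ge c/\epsilon.$$
Since $T=o(1)$, the lemma follows. ∎

### B.3. Step 2

Splitting at $|K|=1$ and using Cauchy–Schwarz gives, for $0\le\psi\le1$,
$$\int\psi|K|\,d\mathrm{vol}\le\Phi+\Big(\Phi\int\psi^2\,d\mathrm{vol}\Big)^{1/2}.\tag{14}$$

**Lemma 7 (Step 2).** *Suppose that $|f|\le C_0$ and $\Phi\le c$. After possibly exchanging $x$ and $y$, the graph over $Q_P\cap\{|f_x|\le\rho|f_y|/8\}$ has area at most $C$, for some $P$.*

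**Proof.** Put $L=10(C_0+3)/\rho$. By (14), $\int_{\{S\le2L\}}|\det D^2f|$ is small. Hence, within distance $1$ of each of $(\pm L,0)$ and $(0,\pm L)$, averaging gives a point $p\notin\nabla f(Q)$ with
$$\int_{\{|\nabla f-p|\le1\}}\frac{|\det D^2f|}{|\nabla f-p|}\le1.\tag{15}$$
At each of these four points, place an open cone of half-angle $\rho/2$ pointing outward along the corresponding axis. The cones are disjoint. Apply Lemma 5 to the preimages under $\nabla f$ of the vertical pair and of the horizontal pair. After possibly exchanging coordinates, no path in $H_P$ with gradient in a vertical cone joins $Q_P$ to $\{|x|=1\}$.

We treat the upper cone, with vertex $p$; the lower cone is symmetric. Write $\mathbf x=(x,y)$ and $F=f-p\cdot(\mathbf x-P)$. Then $F$ has no critical points, and $|F/L+y-y_P|\le\rho/10$. For a generic $b\in[2\rho L,2.5\rho L]$, the slab $\Omega=\{|F|\le b\}$ satisfies $Q_P\subset\Omega\subset H_P$.

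Write $\nabla F=q\nu$, with $q>0$ and $\nu=(\sin\vartheta,\cos\vartheta)$. Let $U$ be the union of the components of $\Omega\cap\{|\vartheta|<\rho/2\}$ that meet $Q_P$. It avoids $\{|x|=1\}$. Set
$$\chi(\vartheta)=\cos^4(\pi\vartheta/\rho),\qquad u=\mathbf x\cdot(\cos\vartheta,-\sin\vartheta),\qquad v=\mathbf x\cdot\nu.$$
A direct computation gives
$$d\big[(\chi u-\chi'v)\,dF\big]=\chi q\,dx\wedge dy-(\chi+\chi'')\,v\,d\vartheta\wedge dF.$$
The one-form in brackets extends by zero to a $C^1$ form on $\Omega$, and its restriction to $\partial\Omega$ vanishes. Let $\Gamma_\vartheta$ denote the oriented level sets of $\vartheta$ in $U$. By Stokes' theorem,
$$\int_U\chi q\,dx\,dy=\int(\chi+\chi'')(\vartheta)\Big(\int_{\Gamma_\vartheta}v\,dF\Big)d\vartheta.\tag{16}$$

For fixed generic $\vartheta$, each component $\gamma$ of $\Gamma_\vartheta$ is a contour $F_u=0$ in the rotated coordinates $(u,v)$, with $F_v=q>0$. We claim that $|\int_\gamma v\,dF|\le C\omega(\gamma)$.

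For loops, and for arcs with both ends on the same side of the slab, this is Lemma 4(b). Otherwise orient $\gamma$ so that $\Delta F=2b$. Then $\Delta y\le-3.8\rho$, and so $\Delta v\le-\rho$. Since $q>0$, the two terms in Lemma 4(a) have the same sign, which forces $\omega(\gamma)\ge c$. The last part of Lemma 4(b) now gives the claim.

We have $|\chi+\chi''|\le C\sqrt\chi$ and $q\,|dq\wedge d\vartheta|=|\det D^2f|\,dx\,dy$. So (16) and (15) yield
$$\int_U\chi q\le C\int_U\sqrt\chi\,\frac{|\det D^2f|}{q(1+q^2)}\le C+C\int_U\sqrt\chi\,|K|\,d\mathrm{vol}.$$
Put $a=\int_U\chi\,d\mathrm{vol}$. Since $S\le q+C$, (14) gives $a\le C+C\sqrt{\Phi a}$, and hence $a\le C$.

A point of $Q_P$ with $f_y\ge C$ and $|f_x|\le\rho f_y/8$ lies in $U$ and has $\chi\ge1/4$. Points of bounded slope contribute bounded area. ∎

### B.4. Step 3

**Lemma 8 (Step 3).** *Under (1), if $\epsilon+\Phi\le c$, then $W(C\epsilon A)\ge c/\epsilon$.*

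**Proof.** Let $E\subset Q_P$ be the set in Lemma 7. Choose unit vectors $\mathbf e_1,\mathbf e_2$ whose angles with the $x$-axis are uniform in $[\rho/64,\rho/32]$ and $[-\rho/32,-\rho/64]$. Compose $f$ and $g$ with
$$(x,y)\mapsto P+\tfrac\rho4(x\mathbf e_1+y\mathbf e_2).$$
This map sends $2Q$ into $Q_P$, and it and its inverse have bounded derivatives. The resulting functions satisfy (1), with $C_0,\epsilon,A$ multiplied by constants. Write $\tilde T$ and $\tilde W$ for their functionals.

The mean of $S/(1+(\partial_{\mathbf e_i}f)^2)$ is at most $C$ everywhere, because its integral over all directions is $2\pi$. On $Q_P\setminus E$ we have $|\partial_{\mathbf e_i}f|\ge c|\nabla f|$, so there it is at most $C/S$. By (14) and Lemma 7,
$$\mathbb E\,\tilde T\le C\int_E|K|\,d\mathrm{vol}+C\int S^{-1}|K|\,d\mathrm{vol}\le C\sqrt\Phi.$$
Thus Lemma 6 applies for some choice of $\mathbf e_1,\mathbf e_2$. Since $\tilde W(M)\le C\,W(CM)$, the conclusion follows. ∎
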